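\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{automata,positioning}
\newtheorem{thm}{Theorem}
\newtheorem{df}[thm]{Definition}
\DeclareMathOperator{\Acc}{Acc}

\begin{document}
\title{Paths versus words, by hand:\\ automatic structure functions and model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kjos-Hanssen showed by computer that the automatic structure function of the word $001011$ changes when accepted words are counted in place of accepting paths. We give a half-page proof. It applies to every binary word containing $00$, $11$, $010$ and $101$, and so to almost all binary words. As in his work, automata have one initial state and one accept state.

He also found by computer a word whose optimal path-counting models are disjoint from its optimal word-counting models, and a word for which they are disjoint from the optimal deterministic models. We prove by hand that there are infinitely many binary words of each kind. These words are long, and we do not rederive the $p$-values of his short examples.
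\end{abstract}

\section{Introduction}

Automatic complexity, due to Shallit and Wang \cite{SW}, measures a word by the size of a finite automaton that singles it out among the words of its length. Its nondeterministic version was developed by Hyde and Kjos-Hanssen \cite{HK}. Letting the automaton accept more words leads to structure functions \cite{KTCS}, modeled on those of Kolmogorov \cite{VV}.

A nondeterministic automaton can be charged for the words it accepts or for its accepting paths. Kjos-Hanssen \cite[Theorem 17]{K} proved that the resulting structure functions differ for a word of length $6$. He also showed that optimal models depend on this choice, and on whether nondeterminism is allowed \cite[Theorems 25 and 23]{K}. All three proofs rest on computer searches, reported without certificates. We know of no earlier proofs by hand.

Our automata (NFAs) have alphabet $\{0,1\}$, one initial state, one accept state, and no $\varepsilon$-transitions. A path is a sequence of labeled transitions. The length of the word under study is always $n$, and a \emph{run} is an accepting path of length $n$. A \emph{block} of a word is a maximal constant factor. Logarithms have base $2$. The next two definitions restate those of \cite{K}.

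\begin{df}
For an NFA $M$, let $\Acc^\pi(M)$ be its number of runs and $\Acc^\omega(M)$ the number of words of length $n$ that it accepts. Let $\Acc^\delta(M)=\Acc^\omega(M)$ if $M$ is deterministic, and $\Acc^\delta(M)=\infty$ otherwise.

For a \emph{mode} $\mu\in\{\pi,\omega,\delta\}$, let $W^\mu(q,m)$ be the set of words of length $n$ accepted by some $M$ with at most $q$ states and $\Acc^\mu(M)\le2^m$. The \emph{dual structure function} of $x$ is
\[
h_x^{*\mu}(m)=\min\{q:x\in W^\mu(q,m)\}.
\]
\end{df}

\begin{df}
A \emph{model} of $x$ is an NFA $M$ accepting $x$. Its \emph{$\mu$-level} is $m=\lceil\log\Acc^\mu(M)\rceil$. If $M$ has $q$ states, its \emph{$\mu$-weight} is $|W^\mu(q,m)|$, and its \emph{$p$-value} is the weight divided by $2^n$. The models of least $\mu$-weight are \emph{$\mu$-optimal}. They form the \emph{explanation} of $x$ in mode $\mu$.
\end{df}

The sets $W^\mu(q,m)$ increase with $q$ and $m$, and $W^\pi(q,m)\subseteq W^\omega(q,m)$. We prove the following.
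\begin{itemize}
\item Theorem \ref{main} is the main result: $h^{*\omega}_x\ne h^{*\pi}_x$ for $x=001011$ and for almost all $x$. Its entire proof is in Section \ref{sf}.
\item Theorems \ref{wordstats} and \ref{detstats} give infinitely many words with disjoint explanations, for the pairs of modes $\pi,\omega$ and $\pi,\delta$. These proofs are longer and are asymptotic in $n$. They do not cover the particular words of lengths $10$ and $11$ in \cite[Theorems 24 and 22]{K}.
\end{itemize}
We do not address whether $h^{*\omega}_x(0)=h^{*\pi}_x(0)$ for all $x$, a question listed as open in \cite{CKKRS}.

\section{Structure functions}\label{sf}

We begin with the upper bounds. The two-state automaton is that of \cite[Theorem 15]{K}, from a section in which Igusa is credited with ideas.

\begin{thm}\label{upper}
If $x=x_1\dots x_n$ and $n\ge2$, then $h_x^{*\pi}(n-2)\le3$ and $h_x^{*\omega}(n-2)\le2$.
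\end{thm}
\begin{proof}
This model of $x$ has $2^{n-2}$ runs:
\begin{center}
\begin{tikzpicture}[shorten >=1pt,node distance=2cm,on grid,auto]
\node[state,initial] (a) {};
\node[state] (b) [right=of a] {};
\node[state,accepting] (c) [right=of b] {};
\path[->] (a) edge node {$x_1$} (b)
 (b) edge [loop above] node {$0,1$} ()
 (b) edge node {$x_n$} (c);
\end{tikzpicture}
\end{center}
Now merge the two outer states. Every accepted word of length $n$ still begins with $x_1$ and ends with $x_n$, so there are still $2^{n-2}$ of them.
\end{proof}

\begin{thm}\label{lower}
If $x$ contains $00$, $11$, $010$ and $101$, then every model of $x$ with at most two states has more than $2^{n-2}$ runs.
\end{thm}
\begin{proof}
The factors $010$ and $101$ give $x$ at least four blocks. So if a run on $x$ changes state at most once, some state carries two loops. Spending at least $n-1$ steps on these loops gives at least $2^{n-1}$ runs. We may therefore assume that there are two states, with transitions between them in both directions.

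\emph{No loop.} The factors $00$ and $11$ force both labels in both directions. There are $2^n$ runs.

\emph{At least two loops.} If each state has a loop, the $n-1$ intermediate states of a run can be chosen freely, in $2^{n-1}$ ways. If a state $p$ has two loops, then at least $2^{n-2}$ runs are at $p$ at all times $1,\dots,n-1$, and a further run is at the other state at time $2$.

\emph{Exactly one loop.} Let it be at $p$ and, by symmetry, labeled $0$. The factor $11$ forces a transition labeled $1$ in each direction. In $010$ the $1$ changes the state, so the two $0$s cannot both use the loop. Hence there is a third transition between the states. The number $a_k$ of paths of length $k$ from $p$ to $p$ therefore satisfies
\[
a_0=a_1=1,\qquad a_k\ge a_{k-1}+2a_{k-2},
\]
and by induction $a_k>2^{k-1}$ for $k\ge2$. The number of runs is at least $a_n$, $a_{n-1}$ or $2a_{n-2}$, according as both, one or neither of the initial and accept states is $p$. Each of these exceeds $2^{n-2}$.
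\end{proof}

\begin{thm}\label{main}
There is a binary word $x$ of length $6$ with $h_x^{*\omega}(4)<h_x^{*\pi}(4)$. More generally,
\[
h_x^{*\omega}(n-2)=2<3=h_x^{*\pi}(n-2)
\]
for every binary word $x$ of length $n$ containing $00$, $11$, $010$ and $101$. The proportion of such words tends to $1$ as $n\to\infty$.
\end{thm}
\begin{proof}
A one-state model of such an $x$ accepts all words, so the equalities follow from Theorems \ref{upper} and \ref{lower}. The word $001011$ contains all four factors. A random word avoids $001011$ with probability at most $(63/64)^{\lfloor n/6\rfloor}$.
\end{proof}

\section{Model selection}\label{ms}

To separate the explanations we use words $0^a1^b0^c$. We choose $n$ so that a certain four-state model has slightly fewer words, and slightly more runs, than a power of two. Few automata with four states do as well, and so word counting rewards the fourth state. Path counting does not.

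From now on $n$ is sufficiently large, and all implied constants are absolute.

To \emph{trim} an automaton to a run is to delete all states and transitions that the run does not use. The strongly connected components of a trimmed automaton are arranged in a line, with a single transition from each to the next. A component is \emph{cyclic} if it contains a transition.

\begin{df}
An automaton whose components are arranged in this way, with the initial state in the first and the accept state in the last, is a \emph{chain} if each cyclic component is a simple cycle (possibly a loop). It is \emph{tame} if any two paths inside a component with the same endpoints and length have the same label.
\end{df}

A chain with $q$ states has a unique accepting path with no repeated state, its \emph{spine}, of some length $s<q$. If its cycles have lengths $c_1,\dots,c_k$, then its runs correspond to the nonnegative integer solutions of
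\begin{equation}\label{dio}
c_1i_1+\dots+c_ki_k=n-s.
\end{equation}
For lengths $1,1,1$ there are $\binom{n-s+2}{2}$ solutions, and for lengths $2,1,1$ there are $\lfloor(n-s+2)^2/4\rfloor$. The use of such equations in automatic complexity goes back to \cite{SW}.

The next theorem is a fixed-length form of the classical dichotomy between polynomial and exponential growth of regular languages; see \cite{SYZS,KRS}.

\begin{thm}\label{pump}
Let $M$ be trimmed to a run and have $q$ states, with $n$ sufficiently large.
\begin{enumerate}
\item[(a)] Let $q\le3\log n$ and $k\in\{2,3\}$. Unless $M$ is a chain with at most $k$ cycles, some relabeling of its transitions accepts at least $n^{k-1/2}$ words of length $n$.
\item[(b)] If $q\le4$ and $\Acc^\omega(M)\le5n^2$, then $M$ is tame.
\end{enumerate}
\end{thm}
\begin{proof}
Let $d\ge1$. Cut the run into $q$ pieces at the first visits to the states. A piece of length at least $qd$ visits some state at two times congruent modulo $d$, and we may delete the part in between. Repeating this gives an accepting path through all states, of length $n-rd\le q^2d$. Thus $r\ge n/d-q^2$, and inserting any $r$ closed paths of length $d$ produces a run. In particular, two closed paths of length $d$ at one state, with different labels, yield $2^r$ accepted words.

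(a) If $M$ is not a chain, some state has two outgoing transitions inside its component. Label them $0$ and $1$, extend them to closed paths of length at most $q$, and repeat these to a common length $d\le q^2$. This yields $2^r$ words.

If $M$ is a chain with more than $k$ cycles, label the transitions on cycles $0$ and the others $1$. Different runs then have different labels. Let $d\le q^4$ be the product of $k+1$ of the cycle lengths. Distributing the $r$ insertions among these cycles yields $\binom{r+k}{k}$ words. Both bounds exceed $n^{k-1/2}$.

(b) If $M$ is not tame, complete two offending paths by a common return path. This gives closed paths of the same length $d$ with different labels. There are finitely many automata with at most four states, so $d$ can be taken bounded. Then $2^r>5n^2$.
\end{proof}

Suppose that a model has $q$ states and $\pi$-level $m$. Trimming and relabeling do not increase the number of runs, so the words obtained in (a) lie in $W^\pi(q,m)$. Also, the labelings of a single $q$-cycle show that $|W^\pi(q,0)|\ge2^{\min(q,n)}$. Hence
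\begin{equation}\label{small}
\text{a model of $\pi$-weight at most $5n^2$ has at most $3\log n$ states.}
\end{equation}

We now choose the word. The binary expansion of $\sqrt2$ has infinitely many zeros. So there are infinitely many odd $t$ such that, with $T=2^t$, the fractional part of $2\sqrt T$ lies in $(0,\frac12)$. Take a large such $t$ and put $n=\lfloor2\sqrt T\rfloor+2$. Then $(n-2)^2<4T<(n-1)(n-2)+\frac14$. Since $(n-1)(n-2)$ is not a power of two,
\begin{equation}\label{choice}
\left\lfloor\frac{(n-2)^2}{4}\right\rfloor+1\le T<\frac12\binom{n-1}{2}<\left\lfloor\frac{(n-1)^2}{4}\right\rfloor.
\end{equation}
For the rest of this section fix these $t,T,n$, and a word
\[
x=0^a1^b0^c,\qquad a+b+c=n,\quad a,b,c\ge n/4,\quad a\text{ even}.
\]

\begin{thm}\label{three}
We have $x\in W^\pi(3,t+2)$ and $|W^\pi(3,t+2)|=4n^2+O(n)$.
\end{thm}
\begin{proof}
By Theorem \ref{pump}(a) we need only consider chains. Those with at most two cycles contribute $O(n)$ words. Those with three loops all qualify, as they have $\binom n2\le4T$ runs. They accept words $\alpha^i\beta\gamma^j\eta\theta^k$, where Greek letters denote bits, and $x$ is such a word.

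Labelings with $\alpha=\beta=\gamma$ or $\gamma=\eta=\theta$ contribute $O(n)$ words. Up to $O(n)$ words, the others give the families
\[
0^*1^*0^*,\qquad0^*1^*01^*,\qquad0^*10^*1^*,\qquad0^*10^*10^*
\]
and their bitwise complements. Each of the eight has $n^2/2+O(n)$ words of length $n$, and any two share $O(n)$.
\end{proof}

\begin{thm}\label{pathopt}
Every $\pi$-optimal model of $x$ has at most three states.
\end{thm}
\begin{proof}
Suppose that a $\pi$-optimal model has $q\ge4$ states and level $m$. By Theorem \ref{three} its weight is at most $4n^2+O(n)$. By \eqref{small} and Theorem \ref{pump}(a), $q\le3\log n$ and trimming to a run on $x$ leaves a chain with at most three cycles. There are exactly three, since each block of $x$ is long enough to go around a cycle.

Let the cycle lengths be $c_1\ge c_2\ge c_3$, and let $s\ge2$ be the length of the spine. If $c_1=1$, replace these data by $(c_1,c_2,c_3)=(2,1,1)$ and $s=2$, which lowers the number of solutions of \eqref{dio}. In all cases we now have $c_1\ge2$, $C:=c_1+c_2+c_3\le q$ and $s<q$, and \eqref{dio} has between $1$ and $2^m$ solutions.

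Build a chain $G$ by joining cycles of lengths $c_1,c_2,c_3$, in this order, by two transitions. The spine can be given any length from $2$ to $C-1$. If $s\ge C$, prefix a path labeled by $0$s. In this way $G$ has spine length $s$ and $\max(C,s+1)\le q$ states. So the words of length $n$ accepted by any labeling of $G$ lie in $W^\pi(q,m)$.

We use only the runs with $i_1,i_2,i_3\ge1$. There are at least $(1-o(1))n^2/(2c_1c_2c_3)$ of them. Indeed, $(i_1,i_2)$ ranges over a triangle of area $(1-o(1))n^2/(2c_1c_2)$, subject to one solvable linear congruence modulo $c_3$. Every $c_3\times c_3$ square contains at least $c_3$ solutions of the congruence, and the boundary is negligible as $q=O(\log n)$.

Label the cycles in any of the $2^C$ ways. Give each joining transition the label opposite to that of the cycle transition leaving the same state. Then the word determines both the labeling and the run: the first turn around a cycle displays its label, and the first break in the period marks the exit.

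There is one more useful labeling: put $1$ on the second cycle and $0$ elsewhere. Different runs again give different words. These words are new, because the first break comes one step after the exit, and so in a different residue class modulo $c_1\ge2$. Therefore
\[
|W^\pi(q,m)|\ge(1-o(1))\,\frac{2^{c_1+c_2+c_3}+1}{2c_1c_2c_3}\,n^2.
\]
Now $2^\ell/\ell$ equals $2$ for $\ell=1,2$ and is at least $8/3$ for $\ell\ge3$. So the fraction is at least $16/3$ if $c_1\ge3$, and at least $4+\frac1{16}$ otherwise. This contradicts the bound $4n^2+O(n)$.
\end{proof}

\begin{thm}\label{four}
We have $x\in W^\omega(4,t)$ and $|W^\omega(4,t)|\le3n^2+O(n)$.
\end{thm}
\begin{proof}
Since $a$ is even, the following chain accepts $x$.
\begin{center}
\begin{tikzpicture}[shorten >=1pt,node distance=2cm,on grid,auto]
\node[state,initial] (a) {};
\node[state] (b) [right=of a] {};
\node[state] (c) [right=of b] {};
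\node[state,accepting] (d) [right=of c] {};
\path[->] (a) edge [bend left] node {$0$} (b)
 (b) edge [bend left] node {$0$} (a)
 (b) edge node {$0$} (c)
 (c) edge [loop above] node {$1$} ()
 (c) edge node {$0$} (d)
 (d) edge [loop above] node {$0$} ();
\end{tikzpicture}
\end{center}
It has $\lfloor(n-2)^2/4\rfloor$ runs that use the loop labeled $1$, and all other runs read $0^n$. By \eqref{choice} it accepts at most $T$ words of length $n$.

Now let $y\in W^\omega(4,t)$, and let $N$ be a witness trimmed to a run on $y$. By Theorem \ref{pump}(b), $N$ is tame. There are boundedly many possible $N$, so we may discard those that accept at most $n+1$ words of length $n$. This disposes of all $N$ with at most two cyclic components, for there the time spent in the first determines the word. Two cases remain.

\emph{Case 1: every cyclic component contains a loop.} By tameness each component uses a single label, so $y$ has at most seven blocks. Suppose that three blocks have length at least $4$. In each of them the run repeats a state. So the block includes the run's whole stay in a cyclic component, and with it a loop. By deleting closed paths, shorten all blocks to bounded positive length while still visiting the three loops. Distributing the lost length among these loops gives $n^2/2-O(n)>T$ words, which is impossible. So at most two blocks have length at least $4$, and there are only $O(n)$ such $y$.

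\emph{Case 2: $N$ is a chain made of a $2$-cycle and two loops.} Up to reversal and bitwise complement, the last cycle is a loop labeled $0$. The runs then have labels
\[
u^i\,v\,w^j\,z\,0^k,
\]
where $u,w$ label the first two cycles, $vz$ labels the spine, $1\le|v|\le|u|$ and $1\le|z|\le|w|$. We may assume that $w$ and $z$ are not both made of $0$s, since then $i$ determines the word and $N$ is discarded.

Consider two different runs with the same label. If they share $k$, then $u^ev=vw^f$ for some $e,f>0$. Every $u^ivw^j$ is then a prefix of $u^\infty$, so $k$ determines the word and $N$ is discarded. If they share $i$, then $w^ez=z0^f$ for some $e,f>0$, and $w,z$ are made of $0$s. Thus we may assume:
\begin{equation}\label{differ}
\text{different runs with the same label differ in both $i$ and $k$.}
\end{equation}
Such a pair exists, since $N$ has at least $\lfloor(n-1)^2/4\rfloor>T$ runs. Comparing beginnings shows that $v$ is a prefix of $u^\infty$. Comparing ends shows that $z$ is made of $0$s. Hence $w$ contains a $1$.

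Suppose that $|u|=2$, so that $w=1$ and $z=0$. Then $v$ ends in $0$, for otherwise the last $1$ of a word would always determine $k$. When $j\ge1$ the last $1$ does determine $k$, so by \eqref{differ} the runs with $j\ge1$ have distinct labels. If $|v|=1$ there are $\lfloor(n-1)^2/4\rfloor>T$ of these. Hence $v=u\in\{00,10\}$.

If instead $|u|=1$, then $v=u$ and $y\in u^+w^*0^+$ with $w\in\{11,01,10\}$.

In either event $y$ lies in one of the following families. The last column counts the images of the family under reversal and bitwise complement, the family itself included.
\[
\begin{array}{l|c|c}
\text{family}&\text{words of length $n$, up to }O(n)&\text{images}\\ \hline
0^*1^*0^*&n^2/2&2\\
(10)^*1^*0^*&n^2/4&4\\
0^*(01)^*00^*&n^2/4&2\\
1^*(01)^*0^*&n^2/4&2
\end{array}
\]
The total is $3n^2+O(n)$.
\end{proof}

\begin{thm}\label{wordstats}
For infinitely many binary words, the explanations in modes $\omega$ and $\pi$ are disjoint.
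\end{thm}
\begin{proof}
Take $x$ as above. By Theorems \ref{pathopt} and \ref{four}, it suffices to show that a model $M$ of $x$ with at most three states has $\omega$-weight at least $4n^2-O(n)$. This is clear if $\Acc^\omega(M)>5n^2$. Otherwise $M$, trimmed to a run on $x$, is tame.

The run contains a closed path within each block of $x$. A closed path $A$ labeled by $0$s and a closed path $B$ labeled by $1$s cannot lie in one component: for a path $P$ from the base of $A$ to that of $B$, the paths $A^{|B|}P$ and $PB^{|A|}$ would violate tameness. So the trimmed automaton is a three-state chain with loops labeled $0,1,0$.

Its $\binom{n-1}2$ runs that use the middle loop have distinct labels. By \eqref{choice} this number exceeds $2T$, so $M$ has $\omega$-level at least $t+2$. Its $\omega$-weight is thus at least $|W^\pi(3,t+2)|$, and Theorem \ref{three} applies.
\end{proof}

\section{Determinism and model selection}

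Two cycles are enough to separate the modes $\pi$ and $\delta$. In this section $t$ is any sufficiently large integer, and
\[
n=2^{t+1}+1,\qquad x=0^{2^t}(10)^{2^{t-1}}1.
\]

\begin{thm}\label{nondet}
No $\pi$-optimal model of $x$ is deterministic.
\end{thm}
\begin{proof}
Put $V=W^\pi(3,t)$. By Theorem \ref{pump}(a) and \eqref{dio}, the trimmed witnesses for $V$ are chains of two kinds: those with one cycle, which have one run, and those with a loop, a $2$-cycle and $s=2$, which have $2^t$ runs. (With $s=1$ there would be $2^t+1$ runs, and with two loops at least $n-1$.) Thus $|V|=O(n)$. The chain for $0^*0(10)^*1$ shows that $x\in V$.

We record two words outside $V$. The length-$n$ prefix of $(0011)^\infty$ lies in $W^\pi(4,0)\setminus V$, as it has no long factor of period at most $3$. The word $0^{2^t}10^{2^t}$ lies in $W^\pi(3,t+1)$, by the chain for $(00)^*10^*$. No chain of the first kind accepts it. In a chain of the second kind, its $1$ would have to label the joining transition, leaving an odd number of letters on the side of the $2$-cycle. So it is not in $V$.

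Let $M$ be a $\pi$-optimal model of $x$, with $q$ states and level $m$. Its weight is at most $|V|$. By \eqref{small} and Theorem \ref{pump}(a), $q\le3\log n$ and $M$ trims to a chain with at most two cycles. Each half of $x$ goes around some cycle many times. So there are exactly two cycles: the first, of length $c_1$, is labeled by $0$s, and the second, of even length $c_2$, has alternating labels. In particular $q\ge3$.

Suppose that $m<t$. Put $L=\operatorname{lcm}(c_1,c_2)\le q^2$ and $R=(n-1)/2^m$, a power of two with $R\ge4$. In \eqref{dio} the values of $c_1i_1$ fill one residue class modulo $L$ in $[0,n-s]$. So the number of runs of the chain lies between $(n-q)/L-1$ and $\lceil n/L\rceil$. As $n$ is large, the inequality $(n-q)/L-1\le(n-1)/R$ forces $L\ge R$.

If $L=R$, then one of $c_1,c_2$ equals $R$, and we replace the pair by $(R-1,2)$. So we may assume that $c_1+c_2\le q$, that $c_2$ is even, and that $L>R$. In particular $q\ge4$. Every chain with just two cycles, of these lengths, has at most $\lceil n/L\rceil\le2^m$ runs.

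Given a word accepted by a chain of the second kind, unroll the loop to length $c_1$ and the $2$-cycle to length $c_2$, and place the exit and the accept state where that word needs them. This puts the word in $W^\pi(q,m)$. Words from chains of the first kind lie there too. Hence $W^\pi(q,m)\supseteq V\cup W^\pi(4,0)\supsetneq V$, a contradiction.

Thus $m\ge t$ and $W^\pi(q,m)\supseteq V$. The two words recorded above now force $(q,m)=(3,t)$. So $M$ trims to a loop labeled $0$ followed by a $2$-cycle, with $s=2$. The part of $x$ read in the $2$-cycle has odd length and ends in $1$, so it begins with $1$. Since $x$ avoids $11$, the joining transition is labeled $0$. The initial state therefore has two outgoing transitions labeled $0$.
\end{proof}

\begin{thm}\label{detstats}
For infinitely many binary words, the explanations in modes $\delta$ and $\pi$ are disjoint.
\end{thm}
\begin{proof}
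The language $0^*1(01)^*$ contains $x$ and has $O(n)$ words of length $n$. It has a deterministic automaton with three states, or four if the transition function must be total. There are boundedly many automata of this size, so this model has $\delta$-weight $O(n)$. A model that is not deterministic has $\delta$-weight $2^n$. Hence every $\delta$-optimal model of $x$ is deterministic, and Theorem \ref{nondet} applies.
\end{proof}

\end{document}
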